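\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\let\eps\varepsilon

\title{Prophet Inequalities with Hidden Multiplicative Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correa et al.\ recently showed that multiplying $n$ independent values by one hidden random variable can drive the competitive ratio of every stopping rule down to $1/n$. We determine how this loss depends on the amount of hidden uncertainty, and find that it grows very slowly. In the \emph{log-linear factor model}, the values $Y_i=X_i\,Z_1^{a_{i1}}\cdots Z_d^{a_{id}}$ arrive in a known order. The $X_i$ are independent with known distributions, and the exponents are known. The hidden vector $Z$ is independent of the $X_i$ and otherwise arbitrary, provided that each multiplier $Z_1^{a_{i1}}\cdots Z_d^{a_{id}}$ lies in $[1/R,R]$, where $R\ge e^4$.

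For every downward-closed feasibility constraint, we give one policy that obtains, for each realization of $Z$, an $\Omega(1/(d\ln(d\ln R)))$ fraction of the value of the best online policy that is told $Z$. It does not use the distribution of $Z$, and the bound does not depend on $n$. When one value is selected, we show that the optimal ratio against the prophet is $\Theta(1/\min\{\ln R,\,d\ln\ln R\})$.

For the \emph{common-scale model} $Y_i=ZX_i$, we prove a prophet inequality in terms of an entropy of $Z$, and show that the optimal single-choice ratio is $(1+o(1))/\ln\ln R$ as $R\to\infty$. Finally, for the values $(Z+X_i)^p$, which connect the additive and the multiplicative model, the optimal single-choice ratio is $\Theta(1/\ln p)$ as $p\to\infty$. Our policies are not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

A prophet inequality compares a decision maker, who must accept or reject random values as they arrive, with a prophet who sees them all in advance. For independent nonnegative values with known distributions, the decision maker can secure half of the expected maximum \cite{KS78,SC84}. Constant guarantees also hold for matroids and for combinatorial auctions with XOS bidders \cite{KW12,FGL15}. Under arbitrary correlation, the best ratio for selecting one of $n$ values is $1/n$ \cite{HK92}.

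Correlation often comes from a few unobserved conditions that affect all values at once. Correa, Fichtl, Jlibene, Laraki, Livanos, Schewior, and Verdugo \cite{CFJ26} isolated two basic cases, in which a hidden variable $Z$ acts on independent variables $X_1,\dots,X_n$. For the \emph{common-base model} $Y_i=Z+X_i$, they obtain the ratio $0.41$. For the \emph{common-scale model} $Y_i=ZX_i$, they show that $1/n$ cannot be beaten. They also ask how guarantees depend on the degree of correlation.

The negative result concerns a natural kind of dependence. Price levels, exchange rates and market sizes act on values by multiplication, and different values respond to them with different elasticities. We therefore study the \emph{log-linear factor model}
\begin{equation}\label{eq:model}
Y_i=X_i\prod_{l=1}^d Z_l^{a_{il}}=X_i\,e^{\ip{a_i}{\theta}},\qquad \theta=(\ln Z_1,\dots,\ln Z_d).
\end{equation}
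The $X_i$ are independent, nonnegative and integrable. Their distributions, the arrival order and the vectors $a_i\in\RR^d$ are known, and only the $Y_i$ are observed. The vector $\theta$ is independent of the $X_i$, but its coordinates may depend on one another. We say that the instance has \emph{range} $R$ if every multiplier $e^{\ip{a_i}{\theta}}$ lies in $[1/R,R]$. Thus $d$ counts the hidden conditions, and $R$ bounds their effect. The $X_i$ themselves need not be bounded or regular. A policy is \emph{$\alpha$-competitive} if its expected reward is at least $\alpha$ times that of the prophet.

There are two immediate strategies. Guessing $\theta$ on a grid loses a factor of about $(\ln R)^d$. For a single choice, guessing a threshold loses a factor of about $\ln R$. To do better one has to learn about $\theta$ while selecting. This is delicate, because the observations that reveal $\theta$ may be the ones that carry the value. Moreover, whether the current value is worth accepting may depend on factors that only affect later values.

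\subsection{Our Results and Techniques}

\paragraph{The log-linear factor model.}
Our main result (Theorem~\ref{thm:main}) is that not knowing $\theta$ costs a factor of
\[
O\big(d\ln(d\ln R)\big)
\]
under every downward-closed feasibility constraint. The comparison is with the best online policy that knows $\theta$, and it holds for each $\theta$ in the range separately. Consequently, every prophet inequality for independent values under such a constraint, with a known arrival order, extends to \eqref{eq:model} at this cost. The theorem also covers combinatorial auctions, and link functions other than the exponential as long as their logarithm is Lipschitz.

For a single choice, we determine the optimal competitive ratio for all $d\ge1$ and $R\ge e^4$, up to absolute constants (Theorem~\ref{thm:tight}):
\[
\Theta\left(\frac{1}{\min\{\ln R,\ d\ln\ln R\}}\right).
\]
In particular, Theorem~\ref{thm:main} is best possible whenever $d\ln\ln R\le\ln R$.

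\paragraph{The information schedule.}
Locating $\theta$ well enough to know every multiplier up to a constant factor takes $O(d\ln(d\ln R))$ bits. In a general latent-state model this is of little use, since the times at which these bits arrive depend on the state. In \eqref{eq:model}, however, the decision maker can add a random vector of its own to $\theta$, by rescaling the observations. After such a shift, the arrival of information follows a schedule that does not depend on $\theta$ and can be computed in advance.

This schedule cuts the horizon into $O(d\ln(d\ln R))$ deterministic blocks. Each block is a single step, or it carries so little information that its distribution can be forecast from the preceding observations. We select within one random block. The forecast is only approximate and need not be a product distribution, so we also show how to select well from such a forecast.

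\paragraph{The common-scale model.}
For $Y_i=ZX_i$ and a single choice, we find the leading constant (Theorem~\ref{thm:scale}). Let $\Ent(Z)$ be the entropy, at unit resolution, of the logarithm of the size-biased version of $Z$. We give a stopping rule, which uses the distribution of $Z$, with ratio $(1-o(1))/\Ent(Z)$ as $\Ent(Z)\to\infty$. It accepts a value with a probability that grows with the posterior mass of the scales under which that value would be exceptionally large. A matching instance shows that the optimal ratio for range $R$ is $(1+o(1))/\ln\ln R$. Hence ratios of order $1/n$ require a range that is doubly exponential in $n$.

\paragraph{Between the two models.}
The values $(Z+X_i)^p$ give the common-base model for $p=1$, and they approximate common-scale instances as $p$ grows. We show that their optimal single-choice ratio is $\Theta(1/\ln p)$ as $p\to\infty$, with no bound on the range of $Z$ (Theorem~\ref{thm:power}).

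\subsection{Further Related Work}

The closest work is \cite{CFJ26}. To prove hardness, it averages a stopping rule over many rescalings, in the manner of the Hunt--Stein theorem \cite{LR05}. Our random shift uses the same averaging to design a policy.

Immorlica, Singla, and Waggoner \cite{ISW20} study nonnegative linear combinations of independent variables, and determine the order of the competitive ratio in terms of the sparsity of the coefficient matrix. Model \eqref{eq:model} is a multiplicative counterpart, with signed coefficients and dependent factors. In Lemma~\ref{lem:forecast} we use their idea of a policy whose guarantee survives an increase of the values. Inaccurate priors are studied by D\"utting and Kesselheim \cite{DK19}. Other structured models include pairwise independence \cite{CGLW21} and Markov random fields \cite{LPS24}.

AmaniHamedani, Aouad, I\c{s}{\i}k, Kesselheim, and Saberi \cite{AAI26} show that the optimal single-choice ratio for a mixture of $K$ arbitrary product distributions is $\Theta(1/K)$. Our model has roughly $(\ln R)^d$ essentially different states, and for fixed $d$ our loss is logarithmic in that number. Fischer and Schewior \cite{FS26} treat mixtures of i.i.d.\ sequences, where the ratio stays above $1/e$. Their hard instance is a common-scale instance with a size-biased prior and memoryless noise, and Ferguson \cite{Fer89} uses a related construction for the secretary problem. Our instance in Section~\ref{sec:scalehard} has the same two ingredients, with noise that changes over time. Kim and Perchet \cite{KP26} study rewards that are linear in an unknown $d$-dimensional parameter. They show that a loss of $d$ can be unavoidable there, and obtain constant ratios under further assumptions or against a relaxed benchmark.

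Bounding the cost of learning by the chain rule for mutual information is a standard method; see Russo and Van Roy \cite{RVR16}. The facts from information theory that we use can be found in \cite{CT06}.

\section{The Log-Linear Factor Model}\label{sec:factor}

We work in a setting that is somewhat more general than \eqref{eq:model}. At step $i\in[n]$, a finite nonempty set $O_i$ of options arrives, and at most one of them may be selected, irrevocably. The sets $O_i$ are disjoint. The set of selected options must belong to a downward-closed family $\calI$, which we assume contains all singletons. Option $j$ has an observed \emph{signal} and a \emph{value},
\[
s_j=\xi_j+\ip{a_j}{\theta},\qquad Y_j=u_j(s_j),
\]
and the reward is the sum of the selected values. The $\xi_j$ take values in $[-\infty,\infty)$, and the vectors $(\xi_j)_{j\in O_i}$ are independent across steps. The functions $u_j$ are nonnegative, $\E[u_j(\xi_j)]<\infty$, and
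\begin{equation}\label{eq:lip}
u_j(s+h)\le e^{|h|}\,u_j(s)\qquad\text{for all }s\text{ and all }h\in\RR.
\end{equation}
The whole instance is known, except for $\theta\in\RR^d$. Model \eqref{eq:model} is the case of one option per step, with $\xi_i=\ln X_i$ and $u_i=\exp$.

Let $V(\theta)$ be the optimal expected reward of an online policy that knows $\theta$. Throughout the paper we write $B=\ln R$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every instance as above and every $B\ge2$, there is a randomized online policy whose expected reward is at least
\[
\frac{c}{d\ln(dB)}\,V(\theta)
\]
for every $\theta$ with $\max_j|\ip{a_j}{\theta}|\le B$.
\end{theorem}

Averaging over $\theta$ gives the following.

\begin{corollary}
Suppose that $\theta$ is random, independent of the $\xi_j$, and satisfies $\max_j|\ip{a_j}{\theta}|\le B$, where $B\ge2$. If the instance admits an $\alpha$-competitive policy for each fixed and known $\theta$, then it admits a $c\alpha/(d\ln(dB))$-competitive policy when $\theta$ is hidden.
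\end{corollary}

With one option per step, one can take $\alpha=1/2$ for matroids \cite{KW12} and $\alpha=\Omega(\ln\ln n/\ln^2 n)$ for arbitrary downward-closed families \cite{Zha26}. In a combinatorial auction, $O_i$ is the set of bundles that bidder $i$ could receive. If the bidders have independent XOS valuations, each scaled by a multiplier $e^{\ip{a_i}{\theta}}$, then one can take $\alpha=1/2$ \cite{FGL15}.

\subsection{Selecting from an Approximate Forecast}

We first treat a single interval $J$ of steps, with no selections outside $J$. The policy sees proxies $\hat Y_j$ in place of the values, and it is given an approximation $Q$ of their joint law. We do not assume that $Q$ is a product distribution or that it has a finite mean.

\begin{lemma}\label{lem:forecast}
For every law $Q$ of a nonnegative vector indexed by the options in $J$, there is an online policy $\calA_Q$, depending only on $Q$ and the constraint, with the following property. Suppose that integrable nonnegative values $Y_j$ and proxies $\hat Y_j$ satisfy:
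\begin{enumerate}[label=\normalfont(\roman*),itemsep=0pt]
\item the vector of values at each step is independent of the values and proxies of all earlier steps;
\item $Y_j/2\le\hat Y_j\le2Y_j$ for every option $j$;
\item the law of $\hat Y$ is within total variation distance $1/12$ of $Q$.
\end{enumerate}
Then $\calA_Q$, run on the proxies, selects options of expected total value at least $V_J/384$, where $V_J$ is the optimal online reward for the values $Y$.
\end{lemma}

\begin{proof}
Let $M_i=\max_{j\in O_i}Y_j$ and $\hat M_i=\max_{j\in O_i}\hat Y_j$. We define two numbers from $Q$. Let $t$ be the smallest median of $\max_{i\in J}\hat M_i$ under $Q$. Let $\lambda$ be the supremum of those $x\ge0$ for which some online policy collects total proxy at least $x$ with $Q$-probability at least $1/6$. Then $\lambda$ is finite, since the sum of all proxies is finite. Also $\lambda\ge t$, since one can take the first option with proxy at least $t$. The policy $\calA_Q$ runs one of two rules, each with probability $1/2$.

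The first rule waits for the first step with $\hat M_i>t$, and selects only the option with the largest proxy at that step. By (iii), it is still waiting at step $i$ with probability at least $1/2-1/12=5/12$. By (i), this event is independent of $M_i$. If it occurs and $M_i>2t$, then by (ii) the rule selects an option of value at least $M_i/4$. Hence it earns at least $5T/48$, where
\[
T=\sum_{i\in J}\E[M_i\ind\{M_i>2t\}].
\]

The second rule maximizes the $Q$-probability of collecting total proxy at least $\lambda/2$. This probability is at least $1/6$, so by (iii) the rule succeeds with probability at least $1/12$. By (ii), it earns at least $\lambda/48$. Thus $\calA_Q$ earns at least $(\lambda+5T)/96\ge(4\lambda+T)/384$, and it remains to prove that
\begin{equation}\label{eq:VJ}
V_J\le4\lambda+T.
\end{equation}

Let $Y_j^-=\min\{Y_j,2t\}$. Let $U_i(A)$ be the optimal expected reward for these truncated values from step $i$ onward, when the set $A$ has already been selected. It is zero after the last step, and
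\begin{equation}\label{eq:bellman}
U_i(A)=\E\Big[\max\Big\{U_{i+1}(A),\ \max_{j\in O_i:\,A\cup\{j\}\in\calI}\big(Y_j^-+U_{i+1}(A\cup\{j\})\big)\Big\}\Big].
\end{equation}
Let $v$ be its value at the first step of $J$ with $A=\emptyset$. No online policy collects more than $v$ in expected truncated value, so $V_J\le v+T$. Since $\calI$ is downward-closed, $0\le U_i(A)\le v$ for all $i$ and $A$. If $v\le2t$, then \eqref{eq:VJ} follows from $t\le\lambda$. Assume now that $v>2t$.

Put $\bar Y_j=\min\{2\hat Y_j,2t\}$, so that $\bar Y_j\ge Y_j^-$. Consider the policy that makes the maximizing choice in \eqref{eq:bellman} with $\bar Y_j$ in place of $Y_j^-$. It observes only the proxies. Let $A_i$ be its selection up to step $i$, and let $\Gamma_i=\sum_{j\in A_i}\bar Y_j$. By (i) and \eqref{eq:bellman}, the process $\Gamma_i+U_{i+1}(A_i)$ is a submartingale that starts at $v$.

Stop this process when $\Gamma_i$ first reaches $v/2$, or at the end of $J$ if that never happens. In the first case its value is at most $v/2+2t+v\le5v/2$. In the second case it is below $v/2$. By optional stopping, the first case has probability at least $1/4$. In that case the total proxy collected is at least $v/4$. By (iii), the same policy collects total proxy at least $v/4$ with $Q$-probability at least $1/4-1/12=1/6$. Therefore $\lambda\ge v/4$, which proves \eqref{eq:VJ}.
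\end{proof}

The number $\lambda$ and the second rule are obtained by finite-horizon backward induction. They can therefore be chosen measurably when $Q$ depends measurably on a parameter, as it will below.

\subsection{The Information Schedule}

We begin by choosing coordinates. If all $a_j$ vanish, there is nothing to prove. Otherwise, decreasing $d$ if necessary, we assume that they span $\RR^d$. Choose $d$ of them whose determinant has the largest absolute value (a barycentric spanner \cite{AK08}). By Cramer's rule, each $a_j$ is a combination of these with coefficients in $[-1,1]$. Replace $a_j$ by its vector of coefficients, and replace $\theta$ by its $d$ inner products with the chosen vectors. This preserves every $\ip{a_j}{\theta}$, so we may assume that
\begin{equation}\label{eq:coords}
a_j\in[-1,1]^d\quad\text{for all }j,\qquad\theta\in[-B,B]^d.
\end{equation}

Next we define a \emph{reference experiment}, which does not involve the true $\theta$. Let $\Theta$ be uniform on $[-dB,dB]^d$ and let $N$ be uniform on $[-\frac1{2d},\frac1{2d}]^d$, independently of each other and of the $\xi_j$. Set
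\[
C=\Theta+N,\qquad W_i=\big(\xi_j+\ip{a_j}{\Theta}\big)_{j\in O_i}.
\]
The vector $C$ describes $\Theta$ at the precision that matters for the values. For an interval $J$, let $W_J$ collect the $W_i$ with $i\in J$, and let $W_{<J}$ collect the earlier ones. Write $H=d\ln(1+2d^2B)$.

\begin{lemma}\label{lem:blocks}
The steps can be partitioned into at most $288H+1$ intervals, called blocks, such that every block $J$ is a single step or satisfies $I(C;W_J\mid W_{<J})\le1/144$.
\end{lemma}

\begin{proof}
Give step $i$ the weight $I(C;W_i\mid W_1,\dots,W_{i-1})$. By the chain rule, the weight of an interval $J$ is $I(C;W_J\mid W_{<J})$. Given $\Theta$, the vector $C$ is independent of the $W_i$. By data processing, the total weight is at most
\[
I(C;\Theta)=h(C)-h(N)\le d\ln(2dB+1/d)+d\ln d=H,
\]
where $h$ denotes differential entropy.

Form blocks from left to right. If the first remaining step has weight above $1/144$, it is a block by itself. Otherwise, take the longest interval that starts there and has weight at most $1/144$. Any two consecutive blocks have total weight above $1/144$, which gives the bound.
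\end{proof}

We can now describe the policy.
\begin{enumerate}[itemsep=2pt]
\item Choose a block $J$ uniformly at random, and select nothing outside $J$. If $J$ is a single step, select its most valuable option. Otherwise, continue as follows.
\item Independently draw $S$ uniformly from $[-(d+1)B,(d+1)B]^d$ and $N$ uniformly from $[-\frac1{2d},\frac1{2d}]^d$. Put $D=S+N$. As the signals arrive, compute the shifted signals $w_j=s_j+\ip{a_j}{S}$.
\item At the start of $J$, take the conditional law of $W_J$ given $W_{<J}=w_{<J}$ in the reference experiment. Let $Q$ be its image under the map
\[
\Phi_D:\ (w_j)_j\longmapsto\big(u_j(w_j-\ip{a_j}{D})\big)_j.
\]
\item During $J$, run $\calA_Q$ on the proxies $\hat Y_j=u_j(w_j-\ip{a_j}{D})$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$ as in \eqref{eq:coords}. Let $V_J(\theta)$ be the optimal online reward when $\theta$ is known and only the steps in $J$ are present. Given a policy for the whole instance, we can simulate the steps before $J$ and keep only its selections in $J$. These are feasible because $\calI$ is downward-closed. Summing over the blocks gives
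\begin{equation}\label{eq:subadd}
V(\theta)\le\sum_JV_J(\theta).
\end{equation}

If the chosen block $J$ is a single step, the policy earns $V_J(\theta)$. Suppose it is not, and let $G$ be the event that $\theta+S\in[-dB,dB]^d$. By \eqref{eq:coords}, this cube lies inside the support of $\theta+S$. Thus $\Pr[G]=(d/(d+1))^d\ge1/e$, and conditionally on $G$ the vector $\theta+S$ is uniform on the cube. So, conditionally on $G$, we have a copy of the reference experiment, with
\[
\Theta=\theta+S,\qquad W=w,\qquad C=\theta+D.
\]
Since $\theta$ is fixed, conditioning on $D$ is the same as conditioning on $C$.

Let $\Delta$ be the total variation distance between the law of $W_J$ given $(W_{<J},C)$ and the law of $W_J$ given $W_{<J}$. The expected Kullback--Leibler divergence of the first from the second is $I(C;W_J\mid W_{<J})\le1/144$. By Pinsker's inequality, $\E[\Delta^2\mid G]\le1/288$. By Markov's inequality, $\Pr[\Delta\le1/12\mid G]\ge1/2$.

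Condition on $G$ and on a value of $(w_{<J},D)$ for which $\Delta\le1/12$. This fixes $Q$, and we check the hypotheses of Lemma~\ref{lem:forecast}. We have
\[
Y_j=u_j(s_j),\qquad\hat Y_j=u_j(s_j-\ip{a_j}{N}).
\]
The conditioning involves only $S$, $N$ and the $\xi_j$ that precede $J$. Hence the $\xi_j$ in $J$ keep their original law and remain independent of $N$. This gives (i), and shows that the optimal online reward in $J$ is still $V_J(\theta)$. Since $|\ip{a_j}{N}|\le1/2$, condition \eqref{eq:lip} gives (ii). Finally, the law of $\hat Y$ and the law $Q$ are the images under $\Phi_D$ of two laws at distance $\Delta$, which gives (iii).

Rewards are nonnegative, so the policy earns at least $V_J(\theta)/(768e)$ when it chooses $J$. By \eqref{eq:subadd} and Lemma~\ref{lem:blocks}, its expected reward is at least
\[
\frac{V(\theta)}{768e\,(288H+1)}.
\]
For $B\ge2$ we have $1\le H\le3d\ln(dB)$, and the theorem follows.
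\end{proof}

\subsection{The Optimal Ratio for a Single Choice}

Consider \eqref{eq:model} when one value may be selected. Let $\rho(d,R)$ be the infimum, over all $n$ and all instances with $d$ factors and range $R$, of the best competitive ratio of a stopping rule. The rule may be randomized and may use the distribution of $\theta$.

\begin{theorem}\label{thm:tight}
For all $d\ge1$ and $R\ge e^4$, and with absolute implied constants,
\[
\rho(d,R)=\Theta\left(\frac1{\min\{\ln R,\ d\ln\ln R\}}\right).
\]
The lower bound is attained without using the distribution of $\theta$.
\end{theorem}

We use the following classical fact \cite{SC84,KW12}. For independent nonnegative values and a threshold $0\le t\le\E[\max_iY_i]/2$, accepting the first value that is at least $t$ earns at least $t$ in expectation.

\begin{proof}[Proof of the lower bound]
Let $\OPT(\theta)$ be the expected maximum given $\theta$. If $d\ln B\le B$, then $d\le B$, and so $d\ln(dB)\le2d\ln B$. The claim then follows from Theorem~\ref{thm:main} and $V(\theta)\ge\OPT(\theta)/2$.

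Otherwise, use the threshold $e^k\OPT(0)/2$, where $k$ is a uniformly random integer with $|k|\le\lceil B\rceil$. Since $\OPT(\theta)$ is within a factor $e^B$ of $\OPT(0)$, one of these thresholds lies in $[\OPT(\theta)/(2e),\OPT(\theta)/2]$. The ratio is therefore at least $1/(2e(2B+3))$.
\end{proof}

In the hard instance, the values grow geometrically until a hidden time $k$ and then collapse. A single factor can trigger the collapse at any of about $\log_2B$ times, while its effect on the earlier values stays hidden by the noise.

\begin{proof}[Proof of the upper bound]
Let
\[
m=\lfloor\log_2B\rfloor,\qquad g=\min\{\lceil d/2\rceil,\lfloor B/(2m)\rfloor\},\qquad n=gm.
\]
Since $B\ge2^m\ge2m$, we have $g\ge1$ and $n=\Omega(\min\{B,d\ln B\})$. Split $[n]$ into $g$ consecutive groups of size $m$. For $i,k\in[n]$, set
\[
\mu_{ik}=\begin{cases}
0&\text{if $i$ is in an earlier group than $k$,}\\
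2^{i-k}&\text{if $i$ and $k$ are in the same group,}\\
2n&\text{if $i$ is in a later group than $k$.}
\end{cases}
\]
All entries lie in $[0,B]$. The entries of the second kind form $g$ matrices of rank one, and those of the third kind form $g-1$ matrices of rank one. Hence $\mu$ has rank at most $2g-1\le d$, and we can write $-\mu_{ik}=\ip{a_i}{\theta_k}$ with $a_i,\theta_k\in\RR^d$.

Let $\theta=\theta_k$ with probability proportional to $e^{-k}$. Let $X_i=e^{i+\zeta_i}$, where the $\zeta_i$ are independent with density $\frac14e^{x/4}$ on $(-\infty,0]$. Write $\Pr_k$ and $\E_k$ for the case $\theta=\theta_k$, and $\Pr_0$ for the case $\theta=0$. Since $\E[e^{\zeta_k}]=1/5$ and $\mu_{kk}=1$,
\begin{equation}\label{eq:towerprophet}
\sum_{k=1}^ne^{-k}\,\E_k[\max_iY_i]\ge\sum_{k=1}^ne^{-k}\,\E_k[Y_k]=\frac n{5e}.
\end{equation}

Now fix a stopping rule $\tau$. For $y\ge0$, the density of $\zeta_i-y$ is at most $e^{y/4}$ times the density of $\zeta_i$. If $i$ is not in a later group than $k$, then $\sum_{l\le i}\mu_{lk}\le2\mu_{ik}$, and so
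\[
\Pr\nolimits_k[\tau=i]\le e^{\mu_{ik}/2}\Pr\nolimits_0[\tau=i].
\]
Under $\Pr_k$ we always have $Y_i\le e^{i-\mu_{ik}}$. This is at most $e^{-n}$ when $i$ is in a later group than $k$. Define $\phi(r)=e^r$ for integers $r\le0$, and $\phi(r)=\exp(r-2^{r-1})$ for integers $r\ge1$. Then
\[
e^{-k}\,\E_k[Y_\tau]\le e^{-n}+\sum_{i=1}^n\phi(i-k)\Pr\nolimits_0[\tau=i].
\]
Since $\sum_{r\in\mathbb Z}\phi(r)<4$, the sum of the right-hand side over $k$ is at most $ne^{-n}+4<5$. Together with \eqref{eq:towerprophet}, this bounds the competitive ratio by $25e/n$.
\end{proof}

\section{The Common-Scale Model}\label{sec:scale}

In this section $Y_i=ZX_i$, where $Z,X_1,\dots,X_n$ are independent, nonnegative and integrable, and $\E[Z]>0$. One value may be selected, and all distributions are known.

Let $Z^*$ be the size-biased version of $Z$, so that $\Pr[Z^*\in A]=\E[Z\ind\{Z\in A\}]/\E[Z]$. With $N$ independent and uniform on $[0,1]$, define
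\[
\Ent(Z)=h(\ln Z^*+N)=I(\ln Z^*+N;\,\ln Z^*)\in[0,\infty].
\]
If $Z\in[1/R,R]$, then $\Ent(Z)\le\ln(1+2\ln R)$. The entropy can also be finite for unbounded scales. For example, if $\ln Z$ is normal with variance $\sigma^2$, then so is $\ln Z^*$, and $\Ent(Z)\le\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$.

\begin{theorem}\label{thm:scale}
In the common-scale model, the following holds.
\begin{enumerate}[label=\normalfont(\roman*),itemsep=2pt]
\item For every $\eps>0$ there is a constant $K_\eps$ such that every instance with $\Ent(Z)<\infty$ admits a randomized stopping rule $\tau$ with
\[
\E[Y_\tau]\ge\frac{1-\eps}{\Ent(Z)+K_\eps}\,\E[\max_iY_i].
\]
\item The worst-case competitive ratio over all $n$ and all instances with $Z\in[1/R,R]$ is $(1+o(1))/\ln\ln R$ as $R\to\infty$.
\end{enumerate}
\end{theorem}

Weight the underlying probability measure by $Z/\E[Z]$. This turns $Z$ into $Z^*$, and leaves the $X_i$ independent of it with their original law. The competitive ratio of $\tau$ becomes $\E[X_\tau]/\OPT$, where $\OPT=\E[\max_iX_i]$, which we assume is positive. We work under the weighted measure for the rest of this section. We write $\theta=\ln Z$, $\xi_i=\ln X_i$, and $\calF_i=\sigma(Y_1,\dots,Y_i)$.

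\subsection{An Entropy Prophet Inequality}

We assign a score to each observation and then convert the scores into stopping probabilities. Fix $\delta\in(0,1)$, and set
\[
L=\ln\frac1\delta,\qquad\varphi(v)=-\ln\big(1-(1-\delta)v\big),\qquad\gamma=\int_0^1\varphi(v)\,dv=1-\frac{\delta L}{1-\delta}.
\]
On $[0,1]$, the function $\varphi$ is increasing and satisfies $(1-\delta)v\le\varphi(v)\le L$. Moreover, $0<\gamma\le1-\delta$, and $\gamma\to1$ as $\delta\to0$.

\begin{lemma}\label{lem:scores}
There are $\calF_i$-measurable scores $f_i\in[0,L]$ and constants $w_i\ge0$ such that
\[
\sum_i\E[f_i]\le\Ent(Z)+6L,\qquad\E[f_iX_i\mid\calF_{i-1}]\ge w_i,\qquad\sum_iw_i\ge\gamma(1-\delta)\OPT.
\]
\end{lemma}

\begin{proof}
Let $N$ be uniform on $[0,1]$ and independent of everything else, and let $C=\theta+N$. The function $\psi(t)=\sum_i\Pr[N<\xi_i-t]$ is continuous and tends to zero as $t\to\infty$. If it attains the value $6$, choose $t$ with $\psi(t)=6$. Otherwise, choose $t$ with $e^{t+1}\le\delta\,\OPT$. In both cases $\psi(t)\le6$. Define
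\[
\Pi_{i-1}(x)=\Pr[C<x\mid\calF_{i-1}],\qquad f_i=\varphi\big(\Pi_{i-1}(\ln Y_i-t)\big).
\]

We first bound the scores. Condition on $\calF_{i-1}$, so that $f_i=f_i(Y_i)$ is a function of $Y_i$. Let $g(x,y)=\delta$ if $x<\ln y-t$, and $g(x,y)=1$ otherwise. For each fixed $y$, we have $\E[g(C,y)\mid\calF_{i-1}]=e^{-f_i(y)}$. Hence $g(x,y)e^{f_i(y)}$ is a probability density with respect to the product of the conditional laws of $C$ and $Y_i$. The relative entropy of their joint law with respect to this probability measure is nonnegative. Averaging over $\calF_{i-1}$, this says that
\[
I(C;Y_i\mid\calF_{i-1})\ge\E[f_i+\ln g(C,Y_i)]=\E[f_i]-L\Pr[N<\xi_i-t].
\]
The left-hand sides sum to $I(C;Y_1,\dots,Y_n)\le I(C;\theta)=\Ent(Z)$. This proves the first inequality.

For the other two, let $F$ be the conditional distribution function of $\theta$ given $\calF_{i-1}$, and let $\beta(x)=\Pr[N<x-t]$. Since $N$ is independent of $\theta$ and the observations, $\Pi_{i-1}(z+x-t)\ge F(z)\beta(x)$ for all $z$ and $x$. Thus $f_i\ge\varphi(F(\theta)\beta(\xi_i))$. Given $\calF_{i-1}$, the variable $F(\theta)$ is independent of $\xi_i$ and stochastically dominates a uniform variable on $[0,1]$. Therefore
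\[
\E[f_i\mid\calF_{i-1},\xi_i]\ge\chi(\xi_i),\qquad\text{where }\chi(x)=\int_0^1\varphi(v\beta(x))\,dv,
\]
and we may take $w_i=\E[\chi(\xi_i)X_i]$.

We have $\chi(x)=0$ for $x\le t$ and $\chi(x)=\gamma$ for $x\ge t+1$. Also $\chi(x)\ge\gamma\beta(x)/2$ for all $x$. Writing $X_i=e^t+(X_i-e^t)$, we obtain
\[
\chi(\xi_i)X_i\ge\gamma\Big(\tfrac12e^t\beta(\xi_i)+(X_i-e^{t+1})^+\Big).
\]
Since $\sum_i\E[(X_i-e^{t+1})^+]\ge\OPT-e^{t+1}$, it follows that
\[
\sum_iw_i\ge\gamma\Big(\tfrac12e^t\psi(t)+\OPT-e^{t+1}\Big).
\]
This is at least $\gamma(1-\delta)\OPT$ for either choice of $t$.
\end{proof}

The sum of the scores is bounded only in expectation. The next lemma shows that this is enough, if each score is normalized by the expected score that is still to come.

\begin{lemma}\label{lem:budget}
Let $f_i\in[0,L]$ be $\calF_i$-measurable, and suppose that $\E[f_iX_i\mid\calF_{i-1}]\ge w_i$ for constants $w_i\ge0$. Then there is a randomized stopping rule $\tau$ with
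\[
\E[X_\tau]\ge\frac{(1-\delta)\sum_iw_i}{L/\delta+\sum_i\E[f_i]}.
\]
\end{lemma}

\begin{proof}
Let $b_i=L/\delta+\E[\sum_{l>i}f_l\mid\calF_i]$ and $r_i=f_i/b_{i-1}\in[0,\delta]$. On reaching step $i$, the rule continues with probability $(1-r_i/2)^2$ and stops otherwise. Let $k_i=\prod_{l\le i}(1-r_l/2)^2$ and $\bar r_i=\E[r_i\mid\calF_{i-1}]$. Since $\E[b_i\mid\calF_{i-1}]=b_{i-1}(1-\bar r_i)$, the Cauchy--Schwarz inequality gives
\[
\E\left[\frac{(1-r_i/2)^2}{b_i}\,\middle|\,\calF_{i-1}\right]\ge\frac{(1-\bar r_i/2)^2}{b_{i-1}(1-\bar r_i)}\ge\frac1{b_{i-1}}.
\]
So $k_i/b_i$ is a submartingale, and $\E[k_i/b_i]\ge1/b_0$ for all $i$. Given $Z$ and $X_1,\dots,X_n$, the rule stops at $i$ with probability $k_{i-1}r_i(1-r_i/4)\ge(1-\delta)k_{i-1}f_i/b_{i-1}$. Hence
\[
\E[X_\tau]\ge(1-\delta)\sum_i\E\left[\frac{k_{i-1}}{b_{i-1}}\,\E[f_iX_i\mid\calF_{i-1}]\right]\ge\frac{1-\delta}{b_0}\sum_iw_i.\qedhere
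\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}(i)]
Lemmas~\ref{lem:scores} and~\ref{lem:budget} give the ratio $\gamma(1-\delta)^2/(\Ent(Z)+6L+L/\delta)$. Choose $\delta$ so that $\gamma(1-\delta)^2\ge1-\eps$.
\end{proof}

\subsection{Hard Instance for the Common-Scale Model}\label{sec:scalehard}

Almost all of the value in our instance comes from rare high realizations. The low realizations reveal the scale gradually, and they produce about $\ln B$ records along the way. A high realization looks almost exactly like one of these records.

Fix $\eps\in(0,1)$, let $B\to\infty$, and set
\[
n=\left\lfloor\frac{1-\eps}{\eps}\ln B\right\rfloor,\qquad q=\frac\eps{n^2},\qquad D=\ln\frac1q,\qquad\lambda_i=\frac{(1+\eps)^i}{\eps B},\qquad\nu_i=\lambda_i-\lambda_{i-1}.
\]
Then $\lambda_n\le B^{-\eps}/\eps$, so $\lambda_nD\to0$. With probability $q$, step $i$ is \emph{high} and $\xi_i=0$. Otherwise it is \emph{low} and $\xi_i=-D-\eta_i$, where $\eta_i$ is exponential with rate $\nu_i$. Under the weighted measure, $\theta$ is exponential with rate $\lambda_0$, conditioned on $\theta\le B$. Equivalently, before weighting, $\ln Z$ has density proportional to $e^{-(1+\lambda_0)x}$ on $[0,B]$. In particular, $Z\in[1,R]$.

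\begin{lemma}\label{lem:hard}
In this instance, some step is high with probability $(1-o(1))nq$, and
\[
\sup_\tau\E[X_\tau]\le(1+o(1))\,\frac{(1+\eps)^2}{\eps\,(1-e^{-1/\eps})}\,q.
\]
\end{lemma}

\begin{proof}
The first claim follows from $nq\to0$. For the second, we drop the conditioning on $\theta\le B$. This event has probability $1-e^{-1/\eps}$ and rewards are nonnegative, so it suffices to divide the resulting bound by this probability.

The rule observes $v_l=\ln Y_l+D$, which equals $\theta-\eta_l$ at a low step and $\theta+D$ at a high step. Put $r_i=\max\{0,v_1,\dots,v_i\}$ and $A_i=\lambda_0\prod_{l<i}\nu_le^{\nu_lv_l}$. Given that all steps are low, the density of $(v_1,\dots,v_i)$ is
\[
\int_{r_i}^\infty\lambda_0e^{-\lambda_0x}\prod_{l\le i}\nu_le^{-\nu_l(x-v_l)}\,dx=A_i\,\frac{\nu_i}{\lambda_i}\,e^{\nu_iv_i-\lambda_ir_i}.
\]
Given that $i$ is the first high step, the density is
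\[
A_i\,e^{-\lambda_{i-1}(v_i-D)}\,\ind\{v_i-D\ge r_{i-1}\}.
\]
Where the second density is positive, we have $r_i=v_i$, and its ratio to the first is $(\lambda_i/\nu_i)e^{\lambda_{i-1}D}$. Since $\lambda_i/\nu_i=(1+\eps)/\eps$,
\[
\Pr[\tau=i\mid i\text{ is the first high step}]\le\frac{1+\eps}\eps\,e^{\lambda_nD}\,\Pr[\tau=i\mid\text{all steps are low}].
\]
The probabilities on the right sum to at most one. So $\tau$ stops at the first high step with probability at most $q\frac{1+\eps}\eps e^{\lambda_nD}$. Two or more steps are high with probability at most $n^2q^2=\eps q$. A high step has $X_i=1$, and a low step has $X_i\le q$. Altogether,
\[
\E[X_\tau]\le q\Big(\frac{1+\eps}\eps e^{\lambda_nD}+\eps+1\Big)=(1+o(1))\frac{(1+\eps)^2}\eps\,q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}(ii)]
The lower bound follows from part (i) and $\Ent(Z)\le\ln(1+2B)$. In the instance above, $\OPT\ge(1-o(1))nq$. By Lemma~\ref{lem:hard}, its competitive ratio is at most
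\[
\frac{(1+\eps)^2}{(1-\eps)(1-e^{-1/\eps})}\cdot\frac{1+o(1)}{\ln B}.
\]
The first factor tends to one as $\eps\to0$, and $\ln B=\ln\ln R$.
\end{proof}

\section{Between the Common-Base and Common-Scale Models}

Consider a single choice among the values $Y_i=(Z+X_i)^p$, where $Z,X_1,\dots,X_n$ are independent and nonnegative, with known distributions and finite $p$-th moments.

\begin{theorem}\label{thm:power}
The worst-case competitive ratio over all $n$ and all such instances is $\Theta(1/\ln p)$ as $p\to\infty$.
\end{theorem}

\begin{proof}
We start with the lower bound. If all $X_i$ vanish, accepting the first value is optimal. Otherwise, rescale so that $\E[\max_iX_i^p]=1$. Let $\OPT(z)$ be the expected maximum given $Z=z$. Then $\OPT(z)\ge1$, and Minkowski's inequality gives $\OPT(z)\le(z+1)^p$. If $z\ge p$, accepting the first value earns at least $z^p\ge\OPT(z)/e$.

For $z\le p$, apply Theorem~\ref{thm:main} with $d=1$, $a_i=1$, and
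\[
\xi_i=4pX_i,\qquad\theta=4pz,\qquad B=4p^2,\qquad u_i(s)=\Big(\frac{\max\{s,p\}}{4p}\Big)^p.
\]
The signal $s_i=4p(z+X_i)$ is determined by $Y_i$. The function $\ln u_i$ is $1$-Lipschitz, so \eqref{eq:lip} holds. Also $Y_i\le u_i(s_i)\le Y_i+4^{-p}$, so $V(\theta)\ge\OPT(z)/2$. The resulting policy therefore earns at least
\[
\frac{c\,\OPT(z)}{2\ln(4p^2)}-4^{-p}=\Omega\left(\frac{\OPT(z)}{\ln p}\right).
\]
Choosing between the two policies with a fair coin proves the lower bound.

For the upper bound, take the instance of Section~\ref{sec:scalehard} with $\eps=1/2$ and $B=p^{1/3}$, under its original, unweighted measure. Here $n=\Theta(\ln p)$. By Lemma~\ref{lem:hard}, every stopping rule for the values $e^{\theta+\xi_i}$ earns $O(q)\,\E[e^\theta]$. Define
\[
Z'=\theta/p,\qquad X_i'=(1+\xi_i/p)^+,\qquad Y_i'=(Z'+X_i')^p.
\]
Let $G$ be the event that $\xi_i>-p$ for all $i$. It is independent of $\theta$. Since $\nu_i\ge1/B$, its complement has probability at most $ne^{-(p-D)/B}=o(q)$.

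On $G$, the value $Y_i'=(1+(\theta+\xi_i)/p)^p$ is a function of $e^{\theta+\xi_i}$ and does not exceed it. Hence every stopping rule for the $Y_i'$ agrees on $G$ with a stopping rule for the common-scale instance, and earns no more there. Outside $G$, its reward is at most $e^\theta$. Its expected reward is therefore $O(q)\,\E[e^\theta]$.

On the other hand, at a high step we have $Y_i'=(1+\theta/p)^p\ge e^{\theta-\theta^2/(2p)}\ge e^\theta/2$. So the prophet earns $\Omega(nq)\,\E[e^\theta]$, and the ratio is $O(1/n)=O(1/\ln p)$.
\end{proof}

\section{Discussion}

For a single choice and $d\ln\ln R\le\ln R$, the loss caused by $d$ hidden multiplicative factors is of order $d\ln\ln R$. This is the order of the number of bits needed to describe their effect up to a constant factor. In the same regime, every downward-closed constraint can be handled at no greater cost, relative to the online policy that knows the factors.

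Several questions remain. For general constraints and $d\ln\ln R>\ln R$, we do not know the optimal loss. Our policies use conditional distributions and dynamic programs that may be expensive to compute, and we have not optimized the constant in Theorem~\ref{thm:main}. The information schedule also relies on a known arrival order. Finally, Theorem~\ref{thm:power} concerns large $p$. It does not settle the question from \cite{CFJ26} of whether the ratio $1/2$ is attainable for $p=1$.

\end{document}
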